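# One Number Determines the Complexity of Multigroup Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Amit, Reingold and Rothblum showed that accurate subgroup classification rates can conflict with calibration and with loss minimization, although the Bayes-optimal predictor provides all three. We determine which combinations of such guarantees are efficiently learnable, at which tolerances, and on which groups.

A *requirement* $\Phi$ is any finite system of linear inequalities on the joint distribution of label and output, imposed on every group in a collection $\mathcal C$. We assign to it an explicit number $L(\Phi)\in[0,\infty]$. If $L(\Phi)<1$, the requirement cannot be learned even for one group. If $L(\Phi)=\infty$, it needs no data. In every other case, and for every $\mathcal C$, achieving $\Phi$ is polynomial-time equivalent to agnostically learning $\mathcal C$ against a benchmark whose false positives are counted $L(\Phi)$ times.

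Learnable requirements are therefore linearly ordered by difficulty. We derive the exact polynomial-time frontier between classification rates and subgroup regret. We also exhibit pairs of guarantees that are each efficiently achievable, are jointly achievable from polynomially many samples, and are jointly intractable.

## 1 Introduction

A learned decision system is usually held to several standards at once. A lender may have to approve about the right fraction of every subpopulation, keep its scores calibrated, and avoid needless errors. Each standard comes with a tolerance, and each is checked on many overlapping groups.

Amit, Reingold and Rothblum [ARR25] showed that such standards can conflict even when the Bayes-optimal predictor meets them all. They studied two pairs: decision-accuracy with calibration, and classification-accuracy with loss minimization. In both constructions, pseudorandom labels defeat every efficient learner on a single group.

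A policy maker facing such a conflict will relax the tolerances or choose other guarantees. Each choice is a new learning problem, whose difficulty also depends on the groups. This paper classifies all of these problems.

**Setting.** Individuals $x\in\mathcal X=\{0,1\}^n$ come from an arbitrary distribution. Nature gives each a label $t=R^*(x)$ from a finite set $T$ of size $k$. Labels may be rich: types, ranks or probability vectors. The learner sees labeled examples and outputs a randomized action function $h:\mathcal X\to\Delta(A)$, where $A$ is a finite set of decisions or predictions. A group is a function $g:\mathcal X\to[0,1]$, usually the indicator of a set.

A *requirement* is a finite nonempty set $\Phi$ of functions $\phi:T\times A\to\mathbb R$. Write $\phi(t,\nu)=\mathbb E_{a\sim\nu}\phi(t,a)$. The learner must ensure

$$\mathbb E\big[g(x)\,\phi(t,h(x))\big]\le\varepsilon\qquad\text{for all }g\in\mathcal C,\ \phi\in\Phi. \tag{1}$$

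For a set $S$, this says that $\mathbb E[\phi\mid x\in S]\le\varepsilon/\Pr[S]$. Tolerances are part of $\Phi$, while $\varepsilon$ tends to zero.

For example, let $a^*(t)\in\{0,1\}$ be the optimal action for a loss $\ell$.

- Multi-accuracy-on-classification (MAC) with tolerance $\eta$ is $\{\pm(a-a^*(t))-\eta\}$.
- Regret at most $r$ on every group, against the constant actions, is $\{\ell(t,a)-\ell(t,a')-r:a'\in\{0,1\}\}$.

Multi-accuracy, multi-accuracy-on-decision (MAD), multi-calibration on a finite grid, and bounds on precision or recall also have this form. Asking for several guarantees means taking the union of their requirements.

### 1.1 Our contributions

Let $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. The *index* of a requirement is

$$L(\Phi)=\inf_{\mu\in\Delta(T)}\ \sup_{\nu\in\Delta(A)}\ \min_{\phi\in\Phi}\ \frac{\mathbb E_{t\sim\mu}[\phi(t,\nu)^-]}{\mathbb E_{t\sim\mu}[\phi(t,\nu)^+]}, \tag{2}$$

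where a ratio with denominator zero is $\infty$. The index does not depend on the groups.

An *$L$-agnostic learner* for $\mathcal C$ receives binary-labeled examples. It outputs a classifier with error at most

$$\inf_{g\in\mathcal C}\big(\mathrm{FN}(g)+L\cdot\mathrm{FP}(g)\big)+\varepsilon,$$

where FN and FP are the probabilities of a false negative and a false positive. For $L=1$ this is ordinary agnostic learning.

**A complete classification.** Our main result is the following.

**Theorem 1.** *Let $\Phi$ be a requirement and $\mathcal C$ a collection of groups.*

1. *If $L(\Phi)<1$ and $\mathcal X\in\mathcal C$, no learner achieves $\Phi$ from polynomially many samples. If one-way functions exist, efficient learners fail even on efficiently computable Natures.*
2. *If $1\le L(\Phi)<\infty$, then $\Phi$ is efficiently achievable on $\mathcal C$ **if and only if** $\mathcal C$ has an efficient $L(\Phi)$-agnostic learner.*
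3. *If $L(\Phi)=\infty$, one fixed distribution over outputs achieves $\Phi$.*

Part 2 is unconditional, and both of its reductions are black-box. A learner for one requirement of index at least $1$ thus yields a learner for every requirement of equal or larger index. The two requirements may concern different labels and different decisions.

| Requirement on every group ($0\le\eta,r<1/2$) | Index |
|---|---|
| Multi-accuracy, MAC, or MAD for a nonconstant deterministic rule, with tolerance $\eta$ | $(1+2\eta)/(1-2\eta)$ |
| Regret $r$ for the zero-one loss | $(1+2r)/(1-2r)$ |
| MAC and zero-one regret, both exact | less than $1$ |
| MAC and zero-one regret, with $\eta=r=1/6$ | strictly between $1$ and $2$ |

**Classification-accuracy vs. utility.** We compute the exact frontier between MAC and regret at each level $L$ for the zero-one loss, and at level $1$ for every loss (Theorem 3). Some pairs of guarantees are statistically compatible for every Nature and still computationally incompatible (Corollary 5).

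**One predictor per level.** An $L$-agnostic learner yields a single predictor that can be post-processed to meet any requirement of index at least $L$ on the same labels (Theorem 2).

**Implications for fairness.** Whether a list of protections is feasible splits into two questions. The first is the finite optimization (2), which involves only the protections. The second is a binary learning problem, which involves only the groups.

## 2 Related work

**Prior incompatibility results.** MAC and MAD were introduced in [ARR25]. Part 1 of Theorem 1 is their hidden-subpopulation argument in general form. That obstruction persists for computationally unbounded learners when Nature is arbitrary. A related conflict between regret and constraints is known in online learning [MTY09].

**General multigroup frameworks.** Rothblum and Yona [RY21] characterize the unambiguous losses that admit multigroup learning, without regard to running time. The condition $L(\Phi)\ge1$ is Blackwell's approachability condition [Bla56]. Minimax conditions of this kind underlie general algorithms for multi-objective learning [LNPR22, HJZ23]. To our knowledge, the finer scale $L(\Phi)$ and the converse for arbitrary requirements are new.

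**Equivalences with agnostic learning.** Multi-calibration is equivalent to weak agnostic learning [HKRR18]. A single multi-accurate predictor need not yield a weak learner [CGKR25]. That paper also studies weak learners with a fixed additive threshold. Such learners may ignore small groups, whereas our tolerances apply within each group.

The closest result to ours is by Casacuberta et al. [CGK+26], who reduce agnostic learning, omniprediction and multi-calibration to a multi-accuracy oracle. Their work already covers multi-accuracy with tolerance zero, which is one requirement of index $1$.

**Techniques used.** Our algorithm adapts the multiplicative updates of [DKR+22], and its deferred post-processing follows the omnipredictor viewpoint [GKR+22]. The converse uses the hybrid argument that turns refutation into learning [Vad17, KL18], and the boosting potential of [KK09]. Asymmetric treatment of errors appears in reliable learning [KKM12]. The ratio in (2) is known in finance as the gain-loss ratio [BL00].

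## 3 Overview of results and techniques

### 3.1 Positive results: from learning to group guarantees

An *$L$-tilt* of a label distribution $\mu$ is a distribution proportional to $(w_t\mu_t)_{t\in T}$, with every $w_t\in[1,L]$. The inequality $L\le L(\Phi)$ says that each $\mu$ has a response $\nu$ that satisfies $\Phi$ under all $L$-tilts of $\mu$.

An $L$-agnostic learner lets us refine a predictor until, among individuals with prediction $\mu$, the labels of each group are close to an $L$-tilt of $\mu$. We call this *$L$-multi-calibration* (Appendix C).

**Theorem 2.** *An efficient $L$-agnostic learner for $\mathcal C$ gives an efficient learner of $L$-multi-calibrated predictors. Every requirement on $T$ of index at least $L$ is achieved by post-processing such a predictor, with no further data.*

### 3.2 From group guarantees to learning

The converse is the main difficulty. A solution to $\Phi$ need not correlate with the labels. In addition, slack on one part of a group can conceal a violation on another.

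*Proof overview for necessity in Theorem 1.* Fix $L>L(\Phi)$. Some $\mu$ then has no response that survives all $L$-tilts. Given binary examples $(x,y)$, we attach synthetic labels $t\sim\mu$ and use $y$ only to decide which examples to keep.

We first train with $y$ replaced by coin flips and record the learner's average output. We then choose a filtering rule that tilts the synthetic labels against this output, and train with the true $y$. Under coin flips, all filtering rules look the same to the learner. So if its average output changes, a hybrid argument gives a predictor for $y$.

If the output does not change, the learner's guarantee certifies a weighted slice of the population. On this slice, no group has more than $L$ times as many positives as negatives. We remove the slice and repeat. The slices nearly exhaust the population, so the same bound holds on each whole group. Any group that violates the bound therefore forces us to find a weak predictor, which we boost.

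### 3.3 Classification-accuracy vs. utility

*Example.* Take the zero-one loss and $L=2$. If half the applicants are creditworthy, an undetected group may have any creditworthy fraction in $[1/3,2/3]$. Approving at rate $1/2$ gives rate error and regret at most $1/6$. Each of these bounds can be met separately at every base rate.

Now let the base rate be $1/3$, so that groups range over $[1/5,1/2]$. Rate error $1/6$ on the upper group forces an approval rate of at least $1/3$. The lower group then has regret at least $\frac13\cdot\frac35=\frac15$. The two bounds cannot be met together.

Let $\Phi_{\eta,r}$ combine MAC tolerance $\eta\ge0$ with regret $r\ge0$. Define

$$b_L=\frac{L-1}{2(L+1)},\qquad \sigma_L(s)=\frac{L^2s}{1+(L^2-1)s},\qquad F_L(\eta)=\max_{0\le s\le1/2}(1-2s)\big(\sigma_L(s)-\eta\big).$$

**Theorem 3.**

1. *For the zero-one loss on binary labels and $1\le L<\infty$, we have $L(\Phi_{\eta,r})\ge L$ if and only if $\min(\eta,r)\ge b_L$ and $r\ge F_L(\eta)$.*
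2. *For a general loss, let $T_a=\{t:a^*(t)=a\}$, with ties resolved to $0$, and assume both sets are nonempty. Let $\overline c_a$ and $\underline c_a$ be the largest and smallest values of $|\ell(t,1)-\ell(t,0)|$ on $T_a$. Then $L(\Phi_{\eta,r})\ge1$ if and only if*

$$r\ge\max\{Q(\overline c_0,\underline c_1),\,Q(\overline c_1,\underline c_0)\},\qquad Q(u,v)=\frac{\big((u-\eta(u+v))^+\big)^2}{4(u+v)}.$$

Part 2 makes the second lower bound of [ARR25] exact. By Theorem 1, this frontier is attained on every efficiently agnostically learnable collection.

Different indices give different problems.

**Theorem 4.**

1. *Assume one-way functions exist. For every rational $L_0>1$ there is a collection of $2^n$ efficiently computable $[0,1]$-valued groups that is efficiently $L$-agnostically learnable exactly when $L\ge L_0$.*
2. *Let $\mathcal C_1,\dots,\mathcal C_d$ be efficiently agnostically learnable collections of sets. The collection of unions $S_1\cup\dots\cup S_d$, with $S_i\in\mathcal C_i$, is efficiently $d$-agnostically learnable. For $L<d$, no polynomial-query algorithm $L$-agnostically learns such unions in general from membership and empirical-risk-minimization oracles for the $\mathcal C_i$.*

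**Corollary 5.** *Assume one-way functions exist, and take the collection of Theorem 4(1) with $L_0\ge\sqrt2$. For the zero-one loss, MAC tolerance $b_{L_0}$ and regret $b_{L_0}$ are each efficiently achievable. They are jointly achievable from polynomially many samples for every Nature, but not in polynomial time.*

For $L_0=2$ and $\eta=1/6$, an unbounded learner attains regret $1/18$. The best polynomial-time regret is $F_2(1/6)\approx0.204$. The same numbers hold for black-box learners on unions of two sets.

### 3.4 Limitations and implications

**Limitations.** The classification concerns distribution-free learning with fixed finite sets of labels and outputs. It does not cover non-convex criteria, comparisons between groups, or a separate benchmark class. We have not optimized the polynomial overheads. Theorem 4 separates the levels using either weighted groups or oracles. We leave open a separation for ordinary sets without oracles.

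**Implications.** Relaxing tolerances helps only on collections that have an approximate agnostic learner. For halfspaces, every requirement of finite index is intractable under the random XOR assumption of [Dan16]. This includes MAC with tolerance $0.49$. For conjunctions, efficiently achieving any such requirement would give a polynomial-time PAC learner for DNF (Corollary E.2).

Amit, Reingold and Rothblum observed that a multi-calibrated predictor lets one postpone the choice between rates and utility. Theorems 1 and 2 extend this to every level: whenever a requirement of finite index at least $1$ is efficiently achievable, one predictor serves it and all requirements of equal or larger index.

## A Appendix roadmap

Appendix B gives the definitions and proves parts 1 and 3 of Theorem 1. Appendix C proves sufficiency in part 2, together with Theorem 2. Appendix D proves necessity. Appendix E computes indices, and Appendix F separates the levels.

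## B Preliminaries

The sets $T,A,\Phi$ and the number $L$ are fixed, while $n$ and $1/\varepsilon$ grow. Scaling does not change the index, so we assume $|\phi|\le1$. Real arithmetic and biased coins have unit cost. Expectations are estimated from fresh samples, and subroutines are run with failure probabilities small enough for a union bound over their calls.

A learner *achieves $\Phi$ on $\mathcal C$* if, for every distribution on $\mathcal X$, every $R^*$ and every $\varepsilon\in(0,1)$, its output satisfies (1) with probability at least $1-\varepsilon$. It is *efficient* if training and sampling from $h(x)$ take time $\mathrm{poly}(n,1/\varepsilon)$. Our algorithms also work when the label is random given $x$. Our lower bounds use only learners for deterministic Natures.

### B.1 Approximate agnostic learning

For a distribution on $\mathcal X\times\{\pm1\}$, put

$$M_\pm(f)=\mathbb E\big[f(x)\mathbf 1[y=\pm1]\big],\qquad G_L(f)=M_+(f)-L\,M_-(f).$$

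Thus $G_L$ is linear, and $G_1(f)=\mathbb E[yf(x)]$. We write $M_\pm(x)$ for the mass at a point.

An $L$-agnostic learner outputs $f:\mathcal X\to\{0,1\}$ such that, with probability at least $1-\varepsilon$,

$$G_1(f)\ge\sup_{g\in\mathcal C}G_L(g)-\varepsilon.$$

Subtracting both sides from $\Pr[y=1]$ gives the form in Section 1.1.

We sometimes discard examples and let $M_\pm$ denote the unnormalized measures of those kept. The guarantee extends to this case. If the kept mass is at least $\varepsilon/2$, we use rejection sampling. Otherwise every $f$ satisfies the inequality.

### B.2 The index

For $L\ge1$, let $\psi_L(z)=z^+-z^-/L=\max(z,z/L)$. Call $u\in\mathbb R^T$ *$L$-safe at $\mu$* if $\sum_t\mu_t\psi_L(u_t)\le0$. Since

$$\max_{w\in[1,L]^T}\sum_t\mu_tw_tu_t=L\sum_t\mu_t\psi_L(u_t),$$

this means that $u$ has nonpositive mean under every $L$-tilt of $\mu$. Define

$$\Gamma_L=\max_\mu\min_\nu\max_{\phi\in\Phi}\ \mathbb E_{t\sim\mu}\,\psi_L(\phi(t,\nu)).$$

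**Lemma B.1.** *Let $1\le L<\infty$.*

*(a) $L\le L(\Phi)$ if and only if $\Gamma_L\le0$.*

*(b) $L(\Phi)=\infty$ if and only if some $\nu$ has $\phi(t,\nu)\le0$ for all $t$ and $\phi$.*

*(c) If $0<\delta\le\Gamma_L$, there are $\mu\in\Delta(T)$ and $\lambda\in\Delta(\Phi)$ with*

$$\mathbb E_{\phi\sim\lambda,\,t\sim\mu}\,\psi_L(\phi(t,\nu))\ge\delta\qquad\text{for all }\nu\in\Delta(A). \tag{3}$$

*(d) If $1\le L(\Phi)<\infty$, there are $c,C>0$ with $\Gamma_{L(\Phi)+u}\ge cu^C$ for all $u\in(0,1]$.*

*Proof.* For fixed $\mu$ and $s\ge0$, consider

$$K_s(\mu)=\{\nu:\ s\,\mathbb E_\mu[\phi(t,\nu)^+]\le\mathbb E_\mu[\phi(t,\nu)^-]\ \text{ for all }\phi\}.$$

These sets are compact and nested, and $K_L=\bigcap_{s<L}K_s$. Hence the supremum over $\nu$ in (2) is at least $L$ exactly when $K_L(\mu)\ne\emptyset$. This gives (a). The supremum is infinite exactly when some $\nu$ has $\mathbb E_\mu[\phi(t,\nu)^+]=0$ for all $\phi$. Taking $\mu$ uniform gives (b).

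For (c), fix $\mu$ attaining $\Gamma_L$. The left side of (3) is continuous, linear in $\lambda$ and convex in $\nu$. Apply the minimax theorem.

For (d), the function $u\mapsto\Gamma_{L(\Phi)+u}$ is continuous on $[0,1]$, and it is semialgebraic by the Tarski–Seidenberg theorem. By (a) and continuity, it vanishes at $0$ and is positive elsewhere. The Łojasiewicz inequality [BCR98, Corollary 2.6.7] says that continuous semialgebraic functions $f_1,f_2$ on a compact semialgebraic set, with $f_1^{-1}(0)\subseteq f_2^{-1}(0)$, satisfy $|f_1|\ge c|f_2|^C$ for some $c,C>0$. Apply it with $f_2(u)=u$. ∎

When $L\le L(\Phi)$, a linear program finds a *response* $\nu(\mu)$ for which every $\phi(\cdot,\nu(\mu))$ is $L$-safe at $\mu$. When $\delta\le\Gamma_L/2$, grid search finds a pair satisfying (3) in time $\mathrm{poly}(1/\delta)$, because the dimensions and Lipschitz constants are fixed.

*Proof of Theorem 1, parts 1 and 3.* Part 3 is Lemma B.1(b).

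For part 1, take $\mu,\lambda,\delta$ satisfying (3) with $L=1$. Let $x$ be uniform, and draw the values $R^*(x)\sim\mu$ independently. Outside the $m$ training points, the label is independent of $h(x)$. So the expectation of $\phi(t,h(x))$, with $\phi\sim\lambda$, is at least $\delta-2m2^{-n}$. A learner achieving $\Phi$ makes it at most $2\varepsilon$. For $\varepsilon=\delta/4$ this forces $m=\Omega(2^n)$.

For an efficient learner, the experiment runs in polynomial time with oracle access to $R^*$. Generating $R^*$ from a pseudorandom function [GGM86, HILL99] therefore changes the expectation negligibly. ∎

## C Translating approximate learning to group guarantees

An *$L$-safe test* is a map $U:\Delta(T)\to[-1,1]^T$ such that $U(\mu)$ is $L$-safe at $\mu$ for every $\mu$. A predictor $p:\mathcal X\to\Delta(T)$ is *$L$-multi-calibrated with error $\varepsilon$* if

$$\mathbb E\big[g(x)\,U(p(x))_t\big]\le\varepsilon \tag{4}$$

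for all $g\in\mathcal C$ and all $L$-safe tests $U$. For $L=1$ this is the $\ell_1$ form of canonical multi-calibration, up to a factor of two in the error.

**Lemma C.1.** *Given $J$ efficiently computable $L$-safe tests, one can learn a predictor satisfying (4) for those tests with $O(J(1+\varepsilon^{-2}\log k))$ calls to an $L$-agnostic learner and polynomial overhead.*

*Proof.* Start with $p(x)$ uniform. For each test $U$, form a binary problem as follows. Draw $(x,t)$ and put $u=U(p(x))_t$. Output $(x,+1)$ with probability $u^+$, output $(x,-1)$ with probability $u^-/L$, and otherwise discard the example. Then

$$G_L(g)=\mathbb E[g(x)u],\qquad G_1(f)=\mathbb E[f(x)\psi_L(u)].$$

Call the learner with error $\varepsilon/4$, and estimate $G_1(f)$ to within $\varepsilon/8$. If all $J$ estimates are at most $5\varepsilon/8$, then (4) holds and we stop.

Otherwise some test has $G_1(f)\ge\varepsilon/2$. Put $v(x)_t=f(x)\psi_L(U(p(x))_t)\in[-1,1]$ and update

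$$p'(x)_t\propto p(x)_t\,e^{\varepsilon v(x)_t/2}.$$

Safety and $f\ge0$ give $\sum_tp(x)_tv(x)_t\le0$ for every $x$. By Hoeffding's lemma, the logarithm of the normalizing constant is at most $\varepsilon^2/8$. Since $\mathbb E[v(x)_t]\ge\varepsilon/2$, the potential $\mathbb E[-\ln p(x)_t]$ falls by at least $\varepsilon^2/4-\varepsilon^2/8$. It starts at $\ln k$ and is nonnegative, which bounds the number of updates. To evaluate $p(x)$, replay the updates in order. ∎

*Proof of sufficiency in Theorem 1(2).* Apply the lemma to the tests $U_\phi(\mu)=\phi(\cdot,\nu(\mu))$, and output $h=\nu\circ p$. ∎

For a single requirement, this algorithm is also polynomial in $k$, $|A|$ and $|\Phi|$.

*Proof of Theorem 2.* Let $\tau=\varepsilon/(4L)$. Partition $\Delta(T)$ into $N=O(k/\tau)^k$ grid cells of $\ell_1$-diameter at most $\tau$. Choose a point $\mu_B$ in each cell $B$.

For each $B$ and each $u\in(\tau\mathbb Z\cap[-2,1])^T$, define a test that equals $u/2$ when $\mu\in B$ and $u$ is $L$-safe at $\mu$, and equals $0$ otherwise. Apply Lemma C.1 to these tests with error $\varepsilon/(4N)$. Output $\tilde R(x)=\mu_B$, where $B$ contains $p(x)$.

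Let $U$ be any $L$-safe test, and fix $B$. Obtain $u$ by subtracting $L\tau$ from each coordinate of $U(\mu_B)$ and rounding down to the grid. The slope of $\psi_L$ is at least $1/L$, so for every $\mu\in B$,

$$\sum_t\mu_t\psi_L(u_t)\le\sum_t\mu_t\psi_L(U(\mu_B)_t)-\tau\le\|\mu-\mu_B\|_1-\tau\le0.$$

The test for $(B,u)$ therefore equals $u/2$ throughout $B$. Hence

$$\mathbb E\big[g(x)\mathbf 1[p(x)\in B]\,U(\mu_B)_t\big]\le\frac{\varepsilon}{2N}+(L+1)\tau\Pr[p(x)\in B].$$

Summing over cells proves (4) for $\tilde R$. For any requirement of index at least $L$, the tests $U_\phi$ then show that $\nu\circ\tilde R$ satisfies (1). ∎

## D When group guarantees require learning

### D.1 A weak learner

**Lemma D.1.** *Suppose $\Phi$ is efficiently achievable on $\mathcal C$. Let $\mu,\lambda,\delta$ satisfy (3) for some $L\ge1$, and let $\gamma\in(0,1)$. There is a procedure running in time $\mathrm{poly}(n,1/\gamma,1/\delta)$ that, given binary examples, outputs $f:\mathcal X\to[-1,1]$ with the following property. If $G_L(g)\ge\gamma$ for some $g\in\mathcal C$, then*

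$$\mathbb E\,G_1(f)\ge1/\mathrm{poly}(n,1/\gamma,1/\delta).$$

*Proof.* Let $D$ be the distribution of $x$ in the binary examples. Set

$$K=\lceil\delta^{-1}\ln(4/\gamma)\rceil,\qquad \tau=\frac{\gamma}{12K}.$$

Run the learner for $\Phi$ with parameter $\tau/2$, and let $m\ge1$ bound its sample size. On every deterministic Nature, for each fixed $g$ and $\phi$, the left side of (1) then has expectation at most $\tau$. We enforce the time bounds of the learner and its output on all inputs, using a default action if necessary. Set

$$s=\lceil4m/\tau\rceil,\qquad z=\lceil(m+1)^2/\tau^2\rceil.$$

**The training routine.** For a weight $w:\mathcal X\to[0,1]$ and a rule $\theta:\mathcal X\times T\to\{\pm1\}$, the routine $\mathsf{Train}_{w,\theta}$ takes $s$ binary examples and proceeds as follows.

1. For each $(x,y)$, draw $t\sim\mu$ and keep $(x,t)$ with probability $w(x)\mathbf 1[y=\theta(x,t)]$.
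2. Run the learner on the first $m$ kept examples. If there are fewer than $m$, use a constant action function.
3. Fix the coins of the resulting action function at random, and output the function $\mathcal X\to A$ so obtained.

A *real run* uses fresh examples. A *null run* uses fresh examples whose labels $y$ are replaced by independent uniform signs.

Let $H_{w,\theta}(x)\in\Delta(A)$ be the distribution of the output at $x$ in a real run. In a null run, the event $y=\theta(x,t)$ is a fair coin independent of $(x,t)$. The corresponding distribution therefore does not depend on $\theta$, and we call it $H^0_w(x)$.

In a real run, an example produces and keeps $(x,t)$ with probability

$$N_{w,\theta}(x,t)=\mu_t\,w(x)\,M_{\theta(x,t)}(x)\le\mu_tD(x).$$

Write $N_{w,\theta}[\cdot]$ for integration against this measure, and put $\mathrm{col}(w)=\sum_{x:w(x)>0}D(x)^2$.

**Claim D.2.** *For all $w,\theta$, all $g\in\mathcal C$ and all $\phi\in\Phi$,*

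$$N_{w,\theta}\big[g(x)\phi(t,H_{w,\theta}(x))\big]\le2\tau+(m+1)^2\,\mathrm{col}(w)/\tau.$$

*Proof.* Let $\pi$ be the total mass of $N_{w,\theta}$. The claim is immediate if $\pi\le\tau$. Otherwise let $P=N_{w,\theta}/\pi$.

Define a random deterministic Nature by drawing $R^*(x)\sim P(\cdot\mid x)$ independently for each $x$. Its $m$ training examples and one test example can be coupled with $m+1$ independent draws from $P$, so that they agree unless two of the points $x$ coincide. This happens with probability at most $\binom{m+1}2\mathrm{col}(w)/\pi^2$. When the learner is trained and tested on $P$, the expectation of $g\phi$ is thus at most $\tau+(m+1)^2\mathrm{col}(w)/\pi^2$.

Conditioned on keeping at least $m$ examples, the first $m$ are independent draws from $P$. Since $s\pi\ge4m$, Chebyshev's inequality bounds the probability of keeping fewer by $4/(s\pi)$. Add this to the preceding bound, multiply by $\pi$, and use $4/s\le\tau<\pi\le1$. ∎

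**Claim D.3.** *Given $w,\theta,\phi$, put $e(x,t)=\phi(t,H_{w,\theta}(x))-\phi(t,H^0_w(x))$. One can efficiently sample a function $f:\mathcal X\to[-1,1]$ with*

$$\mathbb E\,G_1(f)=\frac1{2s}\,\mathbb E_{D\times\mu}[e(x,t)^2].$$

*Proof.* Draw $(x^*,t^*)\sim D\times\mu$. Independently obtain $h'$ from a real run and $h''$ from a null run. For a list $\mathbf e$ of $s$ binary examples, define

$$W(\mathbf e)=\frac{\phi(t^*,h'(x^*))-\phi(t^*,h''(x^*))}{2}\cdot\phi\big(t^*,\mathsf{Train}_{w,\theta}(\mathbf e)(x^*)\big).$$

Here $\mathsf{Train}$ uses fresh coins, which we fix. Given $(x^*,t^*)$, the two factors are independent, and the first has mean $e(x^*,t^*)/2$. So the mean of $W$ on a real list exceeds its mean on a null list by $\frac12\mathbb E[e^2]$.

Choose $j\in[s]$ uniformly. Fill the positions before $j$ with real examples and those after $j$ with null examples. Let $W_j(x,y)$ be the value of $W$ with $(x,y)$ in position $j$. Output

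$$f(x)=\tfrac12\big(W_j(x,+1)-W_j(x,-1)\big).$$

We have $yf(x)=W_j(x,y)-\frac12\big(W_j(x,+1)+W_j(x,-1)\big)$. Given $j$, the expectation of $G_1(f)$ is therefore the change in the mean of $W$ when position $j$ goes from null to real. These changes telescope over $j$. ∎

**The procedure.** Define

$$\beta(\nu)=\mathbb E_{\lambda,\mu}[\phi(t,\nu)^+],\qquad \alpha(\nu)=\mathbb E_{\lambda,\mu}[\phi(t,\nu)^-].$$

Inequality (3) gives

$$\delta\le\beta(\nu)\le1\quad\text{and}\quad\alpha(\nu)\le L\beta(\nu)\qquad\text{for all }\nu. \tag{5}$$

Draw $z$ points from $D$, let $Z$ be the set of these points, and put $w_1=\mathbf 1_{\mathcal X\setminus Z}$. Draw one more example $(x',y')$, and let $f_0(x)=y'\,\mathbf 1[x=x']$. For $i=1,\dots,K$, do the following.

1. Perform $\lceil\tau^{-2}\rceil$ null runs with weight $w_i$. Let $\hat H_i(x)$ be the empirical distribution of their outputs at $x$.
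2. For each $\phi$, let $\theta_{i,\phi}(x,t)=+1$ if $\phi(t,\hat H_i(x))>0$, and $-1$ otherwise.
3. Draw $\phi\sim\lambda$, and obtain $f_i$ from Claim D.3 applied to $(w_i,\theta_{i,\phi},\phi)$.
4. Put $\beta_i(x)=\beta(\hat H_i(x))$ and $w_{i+1}=w_i(1-\beta_i)$.

Output one of $f_0,\dots,f_K$ uniformly at random. The learner receives only examples, so the cost of evaluating its outputs does not grow with $i$. The procedure therefore runs in polynomial time.

**Analysis.** Put $\xi_i=\mathbb E\,G_1(f_i)$. Then $\xi_0=\sum_x(M_+(x)-M_-(x))^2\ge0$, and the other $\xi_i$ are nonnegative by Claim D.3.

Fix $g\in\mathcal C$ with $G_L(g)\ge\gamma$. Since $1=\mathbf 1_Z+\sum_iw_i\beta_i+w_{K+1}$,

$$G_L(g)=G_L(g\mathbf 1_Z)+\sum_{i=1}^KG_L(gw_i\beta_i)+G_L(gw_{K+1}). \tag{6}$$

By $L\ge1$ and Cauchy–Schwarz, the first term is at most

$$\sum_{x\in Z}|M_+(x)-M_-(x)|\le\sqrt{z\xi_0}.$$

By (5), the last term is at most $(1-\delta)^K\le\gamma/4$.

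For a middle term, write $N_{i,\phi}=N_{w_i,\theta_{i,\phi}}$ and $\alpha_i(x)=\alpha(\hat H_i(x))$. The rule $\theta_{i,\phi}$ weights positive values of $\phi(t,\hat H_i(x))$ by $M_+$ and negative values by $M_-$. Together with (5), this gives

$$\mathbb E_{\phi\sim\lambda}\,N_{i,\phi}\big[g\,\phi(t,\hat H_i(x))\big]=M_+(gw_i\beta_i)-M_-(gw_i\alpha_i)\ge G_L(gw_i\beta_i). \tag{7}$$

We bound the expectation of the left side in three steps, using $N_{i,\phi}\le D\times\mu$.

- Replacing $\hat H_i$ by $H^0_{w_i}$ costs at most $\tau$. Indeed, given $w_i$, each $\phi(t,\hat H_i(x))$ has mean $\phi(t,H^0_{w_i}(x))$ and variance at most $\tau^2$.
- Replacing $H^0_{w_i}$ by $H_{w_i,\theta_{i,\phi}}$ costs at most $\mathbb E|e|\le\sqrt{2s\xi_i}$, by Claim D.3.
- The remaining expectation is at most $3\tau$, by Claim D.2 and the bound
$$\mathbb E\,\mathrm{col}(w_i)\le\sum_xD(x)^2(1-D(x))^z\le1/z.$$

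Taking expectations in (6), we obtain

$$\gamma\le\sqrt{z\xi_0}+\sum_{i=1}^K\big(4\tau+\sqrt{2s\xi_i}\big)+\gamma/4.$$

If every $\xi_i$ were at most $\tau^2/(z+2s)$, the right side would be at most $6K\tau+\gamma/4=3\gamma/4$. So some $\xi_i$ is larger, and the output satisfies

$$\mathbb E\,G_1(f)\ge\frac{\tau^2}{(K+1)(z+2s)}.\qquad∎$$

### D.2 Boosting

The potential argument of [KK09] preserves the factor $L$.

**Lemma D.4.** *Suppose that on every binary distribution with $\sup_{g\in\mathcal C}G_L(g)>\gamma$, a procedure outputs $f:\mathcal X\to[-1,1]$ with $\mathbb E\,G_1(f)\ge\xi$, where $0<\xi\le1$. With $\mathrm{poly}(1/\gamma,1/\xi)$ calls, one can find with high probability a function $f^*:\mathcal X\to\{0,1\}$ satisfying $G_1(f^*)\ge\sup_gG_L(g)-2\gamma$.*

*Proof.* Let $\varphi(u)=1-u$ for $u\le0$, and $\varphi(u)=e^{-u}$ for $u>0$. Maintain a score $F$, initially $0$, with potential $\mathbb E\,\varphi(yF(x))$. Keep each example with probability

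$$-\varphi'(yF(x))=\min(1,e^{-yF(x)}).$$

Use primes for the resulting unnormalized measures. Put $f^*=\mathbf 1[F>0]$ and $\zeta=\gamma\xi/4$.

If $\sup_gG'_L(g)>\gamma$, the kept mass exceeds $\gamma$. Running the procedure on kept examples then gives $\mathbb E\,G_1'(f)\ge4\zeta$, so $G_1'(f)\ge3\zeta$ with probability at least $\zeta$.

In each round, generate $\tilde O(1/\zeta)$ candidates in this way, abandoning any call whose rejection sampling exceeds its polynomial budget. Add the candidate $-f^*$, and estimate each $G'_1$ to within $\zeta$. If some candidate $f$ has estimate at least $2\zeta$, replace $F$ by $F+\zeta f$. Otherwise stop.

Since $\varphi'$ is $1$-Lipschitz, each update lowers the potential by at least $\zeta^2/2$. There are thus at most $2/\zeta^2$ updates. At termination, with high probability,

$$\sup_gG'_L(g)\le\gamma\qquad\text{and}\qquad M'_-(f^*)-M'_+(f^*)\le3\zeta\le\gamma.$$

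The measure $M_+-M'_+$ is nonnegative and supported on $\{F>0\}$. Also $M'_-\le M_-$, with equality on $\{F>0\}$. For every $g\in\mathcal C$, therefore,

$$G_L(g)\le G'_L(g)+M_+(f^*)-M'_+(f^*)\le2\gamma+M_+(f^*)-M_-(f^*).\qquad∎$$

*Proof of necessity in Theorem 1(2).* Given $\varepsilon$, put $L=L(\Phi)+\varepsilon/2$. By Lemma B.1(c,d), we can find $\mu,\lambda$ satisfying (3) with $\delta=\frac c2(\varepsilon/2)^C$. Apply Lemmas D.1 and D.4 with $\gamma=\varepsilon/4$. In time $\mathrm{poly}(n,1/\varepsilon)$ we obtain $f^*$ with

$$G_1(f^*)\ge\sup_gG_L(g)-\varepsilon/2\ge\sup_gG_{L(\Phi)}(g)-\varepsilon.\qquad∎$$

## E When accuracy of classifications contradicts utility

### E.1 Rates alone

The odds of an event under two $L$-tilts of the same distribution differ by a factor of at most $L^2$. If one probability is $s$, the other is thus at most $\sigma_L(s)$. The concave function $\sigma_L(s)-s$ has maximum $2b_L$, attained at $s_0=1/(L+1)$.

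It follows that the mean of any $u:T\to[0,1]$ varies over the $L$-tilts in an interval of length at most $2b_L$. This length is attained when $\mu$ is uniform on two labels with $u$-values $0$ and $1$.

**Proposition E.1.** *Let $u:T\to[0,1]$ and $v:A\to[0,1]$ each attain both $0$ and $1$. For $0\le\eta<1/2$, the requirement $\{\pm(v(a)-u(t))-\eta\}$ has index $(1+2\eta)/(1-2\eta)$.*

*Proof.* The best response places the mean of $v$ at the midpoint of the interval above. So the index is at least $L$ exactly when $b_L\le\eta$. ∎

For MAC, take $u=a^*$ and $v(a)=a$. For MAD, take $A=T$ and let $u=v$ be the acceptance probability of the decision rule. For multi-accuracy with binary labels, take $u(t)=t$ and $v(a)=a$.

Binary multi-calibration with tolerance $\eta=b_L$ has the same complexity. It implies multi-accuracy with that tolerance. Conversely, let $q(\mu)$ be the midpoint for $u(t)=t$. The tests $\frac12\big(\pm(t-q(\mu))-b_L\big)$ are $L$-safe for any choice of signs depending on $\mu$. So the predictor $\tilde q=q\circ\tilde R$ from Theorem 2 satisfies

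$$\sum_v\big|\mathbb E[g(x)\mathbf 1[\tilde q(x)=v](t-v)]\big|\le\eta\,\mathbb E[g]+2\varepsilon.$$

### E.2 Rates and regret

*Proof of Theorem 3(1).* For a given $\mu$, the positive fractions of its tilts form an interval $[s,s']$ with $s'=\sigma_L(s)$. Every $s\in[0,1]$ occurs.

Identify $\nu$ with its acceptance probability. At positive fraction $q$, its regrets against the two constant actions are $\nu(1-2q)$ and $(1-\nu)(2q-1)$. The constraints on $\nu\in[0,1]$ are therefore

$$s'-\eta\le\nu\le s+\eta,\qquad \nu\le\frac r{1-2s}\ \text{ if }s<\tfrac12,\qquad \nu\ge1-\frac r{2s'-1}\ \text{ if }s'>\tfrac12.$$

They are feasible exactly when every lower bound is at most every upper bound. Comparisons with $0$ and $1$ always hold. Three cases remain.

- The two rate bounds are compatible for all $s$ exactly when $\eta\ge b_L$.
- Put $u=1-2s$ and $v=2s'-1$. When both are positive, the regret bounds are compatible exactly when $r\ge uv/(u+v)$. This quantity is at most $(u+v)/4\le b_L$, with equality at $s_0$ when $L>1$. So the condition is $r\ge b_L$. This also gives the index of regret alone.
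- The lower rate bound and the upper regret bound are compatible for all $s$ exactly when $r\ge F_L(\eta)$. The other mixed pair gives the same condition after exchanging the labels. ∎

*Proof of Theorem 3(2).* For $L=1$, the only tilt of $\mu$ is $\mu$ itself. Put $q=\mu(T_1)$ and $e=\mathbb E_\mu[\ell(t,1)-\ell(t,0)]$.

If $e\ge0$, the least regret subject to $|\nu-q|\le\eta$ is $(q-\eta)^+e$. For a given $q$, the largest possible $e$ is $(1-q)\overline c_0-q\underline c_1$. Maximizing the product over $q$ gives $Q(\overline c_0,\underline c_1)$. The case $e\le0$ is symmetric and gives $Q(\overline c_1,\underline c_0)$. ∎

### E.3 Halfspaces and conjunctions

Daniely [Dan16] proved that, under his assumption on the hardness of refuting random XOR formulas, no polynomial-time algorithm agnostically learns halfspaces within any constant approximation ratio.

**Corollary E.2.** *Let $\Phi$ have finite index. Under that assumption, $\Phi$ is not efficiently achievable on halfspaces. If $\Phi$ is efficiently achievable on conjunctions, then DNF formulas are PAC learnable in polynomial time.*

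*Proof.* Both collections contain $\mathcal X$. By Theorem 1, achieving $\Phi$ gives an $L$-agnostic learner for a constant $L\ge1$. Its error is at most $L\cdot\mathrm{OPT}+\varepsilon$, which proves the first statement.

Now let the labels come from a DNF with $s$ terms. If $\Pr[y=1]<1/4$, the constant $-1$ is a weak hypothesis. Otherwise some term has $G_L\ge1/(4s)$, because terms have no false positives. The learner finds $f$ with $G_1(f)\ge1/(8s)$. Then either $2f-1$ or the constant $1$ has correlation at least $1/(8s)$ with $y$. Apply boosting [Sch90]. ∎

## F Separating the levels

*Proof of Theorem 4(1).* Let $P_\kappa:\mathcal X\to\{\pm1\}$, for $\kappa\in\{0,1\}^n$, be a pseudorandom function family. Put $g_\kappa(x)=1$ if $P_\kappa(x)=1$, and $g_\kappa(x)=1/L_0$ otherwise.

If $L\ge L_0$, then $G_L(g_\kappa)\le M_+(1)-M_-(1)$ on every distribution. Outputting the constant $1$ is thus an $L$-agnostic learner.

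If $L<L_0$, let $x$ and $\kappa$ be uniform, and put $y=P_\kappa(x)$. Up to a negligible term, $\mathbb E\,G_L(g_\kappa)=\frac12(1-L/L_0)>0$. Pseudorandomness makes $\mathbb E\,G_1(f)$ negligible for every efficient learner. So no efficient $L$-agnostic learner exists. ∎

*Proof of Theorem 4(2).* For $S=\bigcup_iS_i$, we have $\mathbf 1_S\le\sum_i\mathbf 1_{S_i}\le d\,\mathbf 1_S$. Hence $\sum_iG_1(S_i)\ge G_d(S)$. If $G_d(S)>\gamma$, some $\mathcal C_i$ contains a set with $G_1>\gamma/d$. Running the $d$ agnostic learners and validating their outputs gives a weak learner, and Lemma D.4 applies.

For the lower bound, let each $\mathcal C_i$ have $2^n$ indexed sets. A membership query names an index and a point. An optimization query gives a list of points with real weights, and receives the least index of a set of maximum weight. These oracles make each $\mathcal C_i$ efficiently agnostically learnable.

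Let $x$ be uniform and the labels $y(x)$ independent uniform signs. In the *ideal world*, every set contains each point independently with probability $1/d$. Also define planted sets $P_1,\dots,P_d$, independently at each point:

- A positive point belongs to exactly one planted set, chosen uniformly.
- A negative point belongs to all planted sets with probability $1/d$, and otherwise to none.

In the *real world*, $P_i$ replaces the set at a uniformly random index $j_i$ of $\mathcal C_i$, for every $i$. In *world $i$*, only the $i$th replacement is made. The union of the planted sets has expected $G_L$ equal to $\frac12(1-L/d)>0$.

Consider training followed by evaluation at a fresh point, with at most $q$ examples and $q$ queries in total. Use the same examples and coins in all worlds. Each $P_i$ alone is independent of the labels and is distributed like an ideal set. So in both the ideal world and world $i$, the index $j_i$ is independent of the run. In each of these worlds, it appears in a query to $\mathcal C_i$ or in its answer with probability at most $q2^{-n}$.

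Suppose the real and ideal runs first differ at a query to $\mathcal C_i$. The run in world $i$ agrees with both until then, and receives the real answer to that query. Replacing one set changes an answer only if its index is queried or is one of the two answers. The real and ideal runs therefore differ with probability at most $2dq2^{-n}$.

In the ideal world, the label of an unseen point is independent of the prediction. Thus $\mathbb E\,G_1(f)=O(dq2^{-n})$ in the real world, which rules out polynomial $q$. ∎

*Proof of Corollary 5.* Write $L=L_0$. Each guarantee alone has index $L$, so each is efficiently achievable by Theorems 1 and 4.

At $s_0=1/(L+1)$, the function $(1-2s)(\sigma_L(s)-b_L)$ has value $b_L$ and derivative $2b_L-1<0$. Hence $F_L(b_L)>b_L$. By Theorem 3, the pair has index less than $L$.

On the other hand,

$$F_1(b_L)=\frac{(1-2b_L)^2}{8}=\frac1{2(L+1)^2},$$

which is at most $b_L$ when $L\ge\sqrt2$. So the index of the pair lies in $[1,L_0)$, and Theorems 1 and 4 rule out an efficient learner.

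Exhaustive search over the $2^n$ groups is a $1$-agnostic learner with polynomial sample complexity. Using it in Lemma C.1 achieves the pair from polynomially many samples, for every Nature. ∎
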